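# A Sharp Threshold for Minimal Trees in the Catalan Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take a random and/or tree with $n$ leaves and at most $k_n$ variables, up to renaming and negating variables, where $k_n\le n$ tends to infinity. Genitrini and Mailler showed that the probability of a fixed Boolean function is asymptotically determined by its minimal trees. We find how far the complexity of the function may grow before this fails. Their equivalent holds uniformly up to complexity $(1-\varepsilon)\ln k_n/\ln\ln k_n$, and it is off by a factor $k_n^{\varepsilon+o(1)}$ for explicit functions of complexity at most $(1+\varepsilon)\ln k_n/\ln\ln k_n$. These functions, of complexity $L$, have only $2^{O(L)}$ minimal trees but $L^{L-o(L)}$ irredundant trees with one more leaf. At complexity $k_n^{\alpha+o(1)}$, with $0<\alpha<1$, we show that a typical tree computing a function may remain larger than a minimal one by a factor arbitrarily close to $1/(1-\alpha)$, even after its inessential variables are eliminated and the result is optimally pruned. This factor is best possible.

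## 1 Introduction

A recurring theme in the study of random Boolean expressions is that a function is likely when it has a short expression. Lefmann and Savický [12] first quantified this for large uniform and/or trees on $k$ variables, the *Catalan model*. Their bounds were improved by Chauvin et al. [3], and later by Broutin and Mailler [1]. They apply to every function, but they do not give an asymptotic equivalent.

Much more is known when the function is fixed and the number of variables grows. With his *pattern theory*, Kozik [11] showed that a function of complexity $L$ has probability of order $k^{-L-1}$. The reason is structural: almost every tree computing the function consists of a minimal tree and one large harmless subtree. The same description holds for implicational expressions [5] and for associative or commutative trees [6]. The latter paper also bounds the leading constant in terms of the number of minimal trees.

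Genitrini and Mailler [7, 8] then let the number $k_n$ of variables depend on the size $n$ of the expression. They work up to renaming of variables, and obtain an equivalent in which every repetition of a variable in a minimal tree costs one small factor $\mathsf{rat}_n$. The function, however, is still fixed, and it is natural to ask whether it can depend on $n$ too. Since one more leaf costs only one more factor $\mathsf{rat}_n$, this leads to a question about formula size: can a function have vastly more trees of size $L+1$ than of size $L$?

We show that the gap can be almost as large as the total number of trees allows, and we know of no earlier example of this kind. It follows that the equivalent of [7] has a sharp threshold of validity, at complexity $\ln k_n/\ln\ln k_n$. A second construction determines how far from minimal a typical tree can be when the complexity is $k_n^{\alpha+o(1)}$, with $0<\alpha<1$. Our upper bounds are quantitative forms of the arguments of [11, 7]. The main work lies in the examples: we need the exact complexity of a function whose variables are heavily repeated, with negations allowed, and control of all its minimal trees.

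Section 2 recalls the model and Section 3 states the three results. Section 4 presents the constructions and the uniform estimates, and Section 5 combines them. The longer proofs are in the appendices.

## 2 Probability distributions and minimal trees

### 2.1 Contextual definitions

A **tree** is a binary plane tree with internal nodes labelled by $\wedge$ or $\vee$ and leaves labelled by literals. Its **size** is its number of leaves. For a non-constant Boolean function $f$, the **complexity** $L=L(f)$ is the least size of a tree computing $f$, and such trees of size $L$ are **minimal**. The variables on which $f$ depends are **essential**. We write $E$ for their number and $R=L-E$ for the **multiplicity**.

Let $N_m=N_m(f)$ be the number of trees of size $m$ that compute $f$ and use only essential variables. At most $(16L)^m$ trees have size at most $m$ on these variables, so $N_m\le(16L)^m$.

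The constant $1$ is **neutral** for $\wedge$ and **absorbing** for $\vee$, and conversely for $0$. When some leaves are replaced by constants, we **simplify** with the rules $1\wedge\tau=0\vee\tau=\tau$, $0\wedge\tau=0$, $1\vee\tau=1$ and their mirror images. The leaves that remain are said to **survive**.

A non-empty set $S$ of leaves induces a tree, called a **pruning**, by deleting the other leaves and contracting unary nodes. Simplification produces either a constant or the pruning induced by the surviving leaves. The **hanging subtrees** of $S$ are the maximal subtrees with no leaf in $S$. A tree is **irredundant** if no proper pruning of it computes the same function.

**Definition 1.** Let $T$ compute a non-constant function $f$. The **reduced tree** $T^\circ$ is obtained by giving independent uniform values to the inessential variables and simplifying. We denote by $\mathrm{core}(T)$ the least size of a pruning of $T^\circ$ that computes $f$.

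An **expansion** of a tree replaces a subtree $\tau$ by $\tau\diamond\tau'$ or $\tau'\diamond\tau$, where $\diamond\in\{\wedge,\vee\}$. If an expansion $T$ of a minimal tree of $f$ still computes $f$, then $\tau'$ cannot simplify to the absorbing constant. Hence $\mathrm{core}(T)=L$.

### 2.2 Probability distribution

We use the model of [7]. Two trees, or two functions, are equivalent if they differ by renaming and negating variables. The class of $f$ is written $\langle f\rangle$. **Throughout, $k_n\le n$ and $k_n\to\infty$.**

Draw uniformly a class of trees of size $n$ with at most $k_n$ distinct variables, and let $T$ be a representative. The probability that $T$ computes a function of $\langle f\rangle$ is $\mathbb P_n\langle f\rangle$. "Given $\langle f\rangle$" means conditionally on this event. Set
$$B_{n,k}=\sum_{p=1}^{k}{n\brace p}2^{-p},\qquad \mathsf{rat}_n=\frac{B_{n-1,k_n}}{B_{n,k_n}},\qquad \kappa=\frac1{\mathsf{rat}_n}.$$
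The quantity $\kappa$ has order $\min(k_n,n/\ln n)$, so $\ln\kappa\sim\ln k_n$ (see Lemma 4). The main theorem of [7], in the form given in its Appendix D, says that for every *fixed* class there is a constant $\lambda_{\langle f\rangle}>0$ with
$$\mathbb P_n\langle f\rangle\sim\lambda_{\langle f\rangle}\,\mathsf{rat}_n^{R+1}.\tag{1}$$

The letter $C$ denotes an absolute constant that may change between occurrences.

## 3 Results

The first result involves no randomness.

**Theorem 1.** *For every large enough integer $\ell$, there is an explicit monotone function $f_\ell$, of complexity $L\in[\ell-C\ln^2\ell,\ \ell]$, that has at most $C^\ell$ minimal trees and at least*
$$\Big(\frac{\ell}{C\ln^2\ell}\Big)^{\ell}$$
*irredundant trees of size $L+1$.*

Both counts are nearly extremal. Exchanging children shows that every function has at least $2^{L-1}$ minimal trees, and $N_{L+1}\le(16L)^{L+1}$ always holds.

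Consider now the worst relative error in (1) up to complexity $\ell$:
$$\Delta_n(\ell)=\max_{1\le L(f)\le\ell}\ \left|\frac{\mathbb P_n\langle f\rangle}{\lambda_{\langle f\rangle}\,\mathsf{rat}_n^{R+1}}-1\right|.$$

**Theorem 2.** *There are absolute constants $C$ and $\ell_0$ such that, for large enough $n$ and all integers $\ell_0\le\ell\le\sqrt\kappa$,*
$$\Big(\frac{\ell}{C\ln^2\ell}\Big)^{\ell}\mathsf{rat}_n\ \le\ \Delta_n(\ell)\ \le\ (C\ell)^{\ell}\,\mathsf{rat}_n .$$
*Moreover, fix $\varepsilon>0$ and let $\ell_n^*=\ln k_n/\ln\ln k_n$.*

*(i) Uniformly over the classes with $1\le L\le(1-\varepsilon)\ell_n^*$, the equivalent (1) holds and, given $\langle f\rangle$, the tree $T$ is an expansion of a minimal tree with probability tending to $1$.*

*(ii) For $f=f_\ell$ with $\ell=\lfloor(1+\varepsilon)\ell^*_n\rfloor$,*
$$\mathbb P_n\langle f\rangle=k_n^{\varepsilon+o(1)}\,\lambda_{\langle f\rangle}\,\mathsf{rat}_n^{R+1},$$
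*and, given $\langle f\rangle$, we have $\mathrm{core}(T)>L$ with probability tending to $1$.*

The formula and its structural explanation thus break down at the same point. For larger complexities, the loss of minimality becomes a constant factor.

**Theorem 3.** *Fix $0<\alpha<1$ and $\varepsilon>0$.*

*(i) For every sequence of classes of complexity $L=k_n^{\alpha+o(1)}$, given $\langle f\rangle$, with probability tending to $1$,*
$$\mathrm{core}(T)\le|T^\circ|\le\Big(\frac1{1-\alpha}+\varepsilon\Big)L .$$

*(ii) There is an explicit sequence of classes of complexity $L=k_n^{\alpha+o(1)}$ such that, given $\langle f\rangle$, with probability tending to $1$,*
$$\mathrm{core}(T)\ge\Big(\frac1{1-\alpha}-\varepsilon\Big)L .$$

## 4 Technical key points

### 4.1 Functions with few minimal trees

We often write conjunctions as products. Our starting point is the function $\bigvee_{a,b}x_az_{ab}x_b$. It can be factored along the indices $a$, which repeats the $x_b$, or along the indices $b$, which repeats the $x_a$. We shall replace each $x_a$ by an expression that can be written in many ways, and each $x_b$ by one that can be written in few. Auxiliary variables will make the first factorization shorter by exactly one leaf.

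Nechiporuk's count of subfunctions [13] gives one $x$-leaf per pair $ab$. The following refinement also accounts for the leaves that are factored out.

**Lemma 1.** *Let $G$ be a bipartite graph with $q$ edges and $U$ a set of its vertices. Suppose that a tree, possibly with constant leaves, computes*
$$\bigvee_{v\in U}x_vt_v\ \vee\bigvee_{uv\in G}x_uz_{uv}x_v,$$
*and that each $t_v$ occurs in it exactly once. Then at least $q+|U|$ of its leaves carry $x$-variables.*

Let $d\ge2$, and let $A$ and $B$ be disjoint sets of sizes $d$ and $d+1$. Put $V=A\cup B$, $q=d(d+1)$ and
$$g=\bigvee_{v\in V}x_vt_v\ \vee\bigvee_{a\in A,\,b\in B}x_ay_a\,z_{ab}\,x_by_b .$$
This function is computed by
$$\tau_A=\bigvee_{a\in A}x_a\Big(t_a\vee y_a\bigvee_{b\in B}z_{ab}x_by_b\Big)\ \vee\ \bigvee_{b\in B}x_bt_b,$$
and by the tree $\tau_B$ in which $A$ and $B$ exchange roles. Let $n_x,n_y,n_z,n_t$ count the leaves of each kind in a tree.

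**Lemma 2.** *Every tree computing $g$ satisfies*
$$n_x+n_t\ge q+2|V|\qquad\text{and}\qquad n_y+3n_z\ge4q+d.$$
*If the second inequality is an equality, then each $x_b$ with $b\in B$ occurs at least $d$ times.*

Both lemmas are proved in Appendix A. The tree $\tau_A$ attains both bounds. The tree $\tau_B$ attains the first and exceeds the second by one.

Next we give weights to the variables by substitution, a device also used by Buchfuhrer and Umans [2]. Replace each variable of a function $g$ by a **block**, that is, a tree whose leaves are distinct new variables, and call the result $f$. The **weight** of a tree for $g$ is the sum, over its leaves, of the sizes of the corresponding blocks. A **selection** chooses one variable in each block and assigns the others so that the block reduces to the chosen variable. The next lemma is an averaging argument in the manner of Subbotovskaya [15].

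**Lemma 3.** *The complexity $L(f)$ is the least weight of a tree for $g$. In a minimal tree of $f$, under any selection, all the leaves carrying chosen variables survive, and they form a tree of least weight for $g$.*

*Proof.* Substitution gives the upper bound. Conversely, let $F$ compute $f$. For each variable of each block, fix an assignment reducing the block to that variable. Choose the variables uniformly and independently. After simplification, $F$ becomes a tree for $g$. Before simplification, the expected weight of its unassigned leaves is $|F|$. This proves the lower bound.

If $F$ is minimal, equality holds for every outcome, so no unassigned leaf is lost. Any given selection is an outcome, for a suitable choice of the fixed assignments. ∎

*Proof of Theorem 1.* Define **combs** by $h_1=v_1$ and $h_i=h_{i-1}\diamond_iv_i$, where $\diamond_i$ is $\wedge$ for even $i$ and $\vee$ for odd $i$. For $w\ge3$, obtain $f$ from $g$ with the following blocks:

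- a comb $h_w$ for each $x_b$, $b\in B$;
- a disjunction of $w$ variables for each $x_a$, $a\in A$, and for each $t_v$;
- a disjunction of three variables for each $z_{ab}$, and a single variable for each $y_v$.

By Lemmas 2 and 3,
$$L=L(f)=w(q+2|V|)+4q+d.$$
Let $F$ be a minimal tree of $f$. Choosing $v_1$ in every comb, the same lemmas show that

$$\text{the variable $v_1$ of each comb occurs at least $d$ times in $F$.}\tag{2}$$

Fix a comb. Call *$i$-subtree* a maximal subtree of $F$ whose variables all lie among $v_1,\dots,v_i$. We claim that, for $i\le w-1$, every $i$-subtree computes $h_i$ or $\bar h_i$. Every subtree of $F$ is a minimal tree of a non-constant function, which settles $i=1$.

Let $i\ge2$ and let $\sigma$ be an $i$-subtree. By induction it computes a function of the pair $(h_{i-1},v_i)$. Its sibling contains a variable $\xi$ other than $v_1,\dots,v_i$. Take any assignment of $v_1,\dots,v_i$ that makes $h_i$ neutral for $\diamond_{i+1}$. It extends to a selection that chooses $\xi$. By Lemma 3, the value of $\sigma$ must then be neutral for its parent.

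Since the connectives alternate, $h_i$ is neutral for $\diamond_{i+1}$ at three of the four values of $(h_{i-1},v_i)$. So $\sigma$ is constant on these three values. It is not constant overall, hence it computes $h_i$ or $\bar h_i$, as claimed.

By minimality, an $i$-subtree has $i$ leaves, and so consists of one $(i-1)$-subtree and one leaf $v_i$ or $\bar v_i$. There are therefore at most $8^{w-1}$ possibilities for a $(w-1)$-subtree of a given comb. Contract each of them to the leaf $v_1$ of its comb. By (2), the resulting tree has size at most
$$L'=L-q(w-2)=2w|V|+6q+d.$$
It follows that $N_L\le8^L(16L)^{L'}$.

On the other hand, substituting the blocks in $\tau_B$ gives size $L+1$. The blocks $x_a$ occur at least $q$ times in total, and each occurrence can be ordered freely. This gives $(w!)^q$ distinct trees. They are irredundant: a proper pruning computing $f$ would be minimal, but would contain each $v_1$ at most once, contrary to (2).

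Finally, take $d=\lceil\ln\ell\rceil$ and the largest $w$ with $L\le\ell$. Then
$$\ell-L=O(\ln^2\ell),\qquad w\sim\ell/\ln^2\ell,\qquad L'=O(\ell/\ln\ell),\qquad wq=\ell-O(\ell/\ln\ell).$$
Both bounds follow, using $w!\ge(w/e)^w$. ∎

### 4.2 Functions with few short trees

Theorem 3 requires counting trees that are far from minimal. Fix a real $c>1$ and an integer $s\ge2$. Let $w$ be a multiple of $s$, and put $M=s^2w$. With $|A|=|B|=s$, obtain $\varphi_w$ from $\bigvee_{a,b}x_az_{ab}x_b$ with the following blocks:

- a disjunction of $\lceil cw\rceil$ variables for each $x_a$;
- a disjunction of $\lceil\sqrt w\rceil$ variables for each $z_{ab}$;
- a disjunction of $w/s$ **cells** for each $x_b$, a cell being a conjunction of $s$ variables.

**Proposition 1.** *As $w\to\infty$, the function $\varphi_w$ satisfies:*

*(i) $M\le L\le(1+c/s+o(1))M$;*

*(ii) $N_{m_1}\ge w^{(c-o(1))M}$ for some $m_1=(c+1/s+o(1))M$;*

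*(iii) uniformly for $M\le m\le cM$,*
$$\log_wN_m\le\frac c{c-1}\Big(m-M+\frac{2m}s\Big)+o(M).$$

The proof is in Appendix B.

### 4.3 A uniform version of the pattern method

Let $\mathbb P_{n,K}$ be the uniform law on trees of size $n$ on the variables $x_1,\dots,x_K$. The quotient model is a mixture of these laws, by a truncated form of Stam's urn construction [14].

**Lemma 4.** *For $n\ge8$, there is a random integer $K\in[1,k_n]$ such that the class of a tree drawn from $\mathbb P_{n,K}$ has the law of Section 2.2. Moreover,*
$$\tfrac1e\min(k_n,\lfloor n/\ln n\rfloor)\le\kappa\le k_n,\qquad \mathbb P(\kappa/2\le K\le2\kappa)\to1,$$
*and $\kappa^{-r}\le\mathbb E K^{-r}\le(\kappa-4r)^{-r}$ for all integers $0\le r\le\kappa/8$.*

Let $f$ have essential variables $x_1,\dots,x_E$. Its class contains $\theta_f(K)_E$ functions of $x_1,\dots,x_K$, where $(K)_E$ is the falling factorial and $\theta_f$ does not depend on $K$. For an event $\mathcal A$, put
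$$Q(\mathcal A)=\kappa^{-E}\,\mathbb E\big[(K)_E\ \mathbb P_{n,K}(T\text{ computes }f,\ \mathcal A)\big],$$
and let $\|Q\|$ be the total mass. Then
$$\mathbb P_n\langle f\rangle=\theta_f\,\kappa^E\,\|Q\|,\tag{3}$$
and an event invariant under equivalence has probability $Q(\mathcal A)/\|Q\|$ given $\langle f\rangle$. Negating inessential variables preserves $Q$. Under $Q$, we therefore define $T^\circ$ by setting them all to $0$.

A **context** is an expansion of a minimal tree of $f$ in which the new subtree is left as a hole. A literal on an essential variable is **admissible** if filling the hole with it gives a tree for $f$. Suppose that the parent of the hole is $\wedge$. A **simple expansion** fills the hole with a tree whose leaves joined to its root by $\vee$-nodes only include an admissible literal or two opposite literals. The definition is dual when the parent is $\vee$.

These are the X- and T-expansions of [6, 7]. They compute $f$, because the inserted function is either the neutral constant or lies between it and an admissible literal.

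We use Kozik's patterns, in which $\bullet$ is a pattern leaf and $\square$ stands for an arbitrary subtree:
$$\mathcal N=\bullet\mid\mathcal N\vee\mathcal N\mid\mathcal N\wedge\square,\qquad
\mathcal P=\bullet\mid\mathcal P\vee\square\mid\mathcal P\wedge\mathcal P,\qquad
\mathcal W=\bullet\mid\mathcal W\vee\mathcal N\mid\mathcal W\wedge\mathcal P.$$
Each tree matches exactly one pattern of $\mathcal W$. If all its pattern leaves take the same value, the tree takes that value.

Let $T$ compute $f$, and let $S$ be the set of leaves of $T^\circ$. In a first stage, visit the $\mathcal W$-pattern leaves of the hanging subtrees of $S$, from left to right. In a second stage, do the same in the subtrees matched by the symbols $\square$ of the first stage. A **collision** is a visited leaf whose variable is essential or has already been visited.

**Lemma 5.** *If $T$ computes $f$ and has size $n>L+1$, then $|T^\circ|$ plus the number of collisions is at least $L+1$. In case of equality, $T$ is a simple expansion.*

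Only two stages are used, whatever $L$ is, and this keeps the constants below exponential. Let $\mathcal E_m$ be the event that $T=\tau\wedge(\xi\vee(\bar\xi\vee\tau'))$, where $\tau$ is counted by $N_m$, $\xi$ is a literal and $\tau'$ is arbitrary.

**Proposition 2.** *For large enough $n$, every non-constant $f$ and all $L\le m\le\kappa/10$:*

*(a) $Q(\mathcal E_m)\ge N_m\,C^{-m}\kappa^{-m-1}$;*

*(b) $Q(T^\circ=\tau,\text{ at least $j$ collisions})\le C^m\kappa^{-m-j}$ for each $\tau$ of size $m$ and $j\in\{0,1,2\}$;*

*(c) $Q(|T^\circ|\ge m)\le(CL/\kappa)^m$;*

*(d) if $L\le\sqrt\kappa$, then $Q(T\text{ is a simple expansion})=\beta_f\,\kappa^{-L-1}\big(1+O(L^2/\kappa)\big)$. The implied constant is absolute, $\beta_f$ depends only on $f$, and $16^{-L}N_L\le\beta_f\le N_L$.*

The three statements of this subsection are proved in Appendix C.

## 5 Behaviour of the probability distribution

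At most $32^{m'}L^{m'-m}$ trees of size $m'$ on the essential variables have a given pruning of size $m$. Indeed, it suffices to choose the shape, the connectives, the retained leaves and the other literals. Suppose that $L=o(\kappa)$, $m_0\le\kappa/10$ and $j\in\{0,1\}$. Summing Proposition 2(b) over these trees gives a geometric series, and
$$Q\big(\mathrm{core}(T)=m,\ \ m+j\le|T^\circ|\le m_0\big)\le N_m\,C^m\kappa^{-m-j}.\tag{4}$$

### 5.1 The threshold

*Proof of Theorem 2.* Let $L\le\sqrt\kappa$, and let $\rho$ be the $Q$-mass of the trees that are not simple expansions. By Lemma 5, for such a tree $|T^\circ|$ plus the number of collisions is at least $L+2$. Apply Proposition 2(b) with $(m,j)=(L,2)$ and $(L+1,1)$, and (c) with $m=L+2$. This gives
$$\rho\le(CL)^L\kappa^{-L-2}.$$
By (3) and (d), the constant in (1) is therefore $\lambda_{\langle f\rangle}=\theta_f\beta_f$, and
$$\frac{\mathbb P_n\langle f\rangle}{\lambda_{\langle f\rangle}\mathsf{rat}_n^{R+1}}-1=\frac{\rho\,\kappa^{L+1}}{\beta_f}+O\Big(\frac{L^2}\kappa\Big).\tag{5}$$
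Since $\beta_f\ge16^{-L}$, the upper bound on $\Delta_n(\ell)$ follows.

A simple expansion has a subtree of size $n-L$, whereas a tree in $\mathcal E_{L+1}$ has none, because $n>2L+1$. Thus $\rho\ge Q(\mathcal E_{L+1})$. By (a) and $\beta_f\le N_L$, the first term on the right of (5) is at least
$$C^{-L}\,\frac{N_{L+1}}{N_L}\cdot\frac1\kappa .$$
Theorem 1 now gives the lower bound on $\Delta_n(\ell)$.

If $\ell\sim(1\pm\varepsilon)\ell_n^*$, both bounds equal $k_n^{\pm\varepsilon+o(1)}$. With (5), this proves (i) and the first assertion of (ii).

It remains to bound $Q(\mathrm{core}(T)=L)$. If $|T^\circ|=L$, Lemma 5 forces a collision and (b) applies. The range $L+1\le|T^\circ|\le3L+3$ is covered by (4). Larger sizes have mass at most $\kappa^{-L-1}$ by (c). The total is at most $N_LC^L\kappa^{-L-1}$. Dividing by $\|Q\|\ge Q(\mathcal E_{L+1})$, the conditional probability for $f_\ell$ is at most
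$$C^L\kappa\,N_L/N_{L+1}\le k_n^{-\varepsilon+o(1)}.\qquad∎$$

### 5.2 Functions of polynomial complexity

*Proof of Theorem 3.* (i) Let $m_0=\lceil(1/(1-\alpha)+\varepsilon)L\rceil$. By Proposition 2(a) and (c),
$$\frac{Q(|T^\circ|\ge m_0)}{\|Q\|}\le\Big(\frac{CL}\kappa\Big)^{m_0}C^L\kappa^{L+1}=\kappa^{-(\varepsilon(1-\alpha)+o(1))L}\to0 .$$

(ii) Decreasing $\varepsilon$ if necessary, assume that $c'=1/(1-\alpha)-\varepsilon>1$. Choose $c'<c<1/(1-\alpha)$, so that
$$\delta=\frac{\alpha c}{c-1}-1>0 .$$
Take $f=\varphi_w$ with $w=s\lceil\kappa^\alpha\rceil$, where $s$ is a large constant. Then $L=k_n^{\alpha+o(1)}$. The following estimates hold for large $n$, with implied constants independent of $s$.

Propositions 1(ii) and 2(a) give
$$\log_\kappa\|Q\|\ge-(1-\alpha)cM-O(M/s).$$
Let $L\le m\le c'L$. By Proposition 1(i), $cM-m\ge(c-c')M/2$ when $s$ is large. Proposition 1(iii) and (4) give
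$$\begin{aligned}\log_\kappa Q\big(\mathrm{core}(T)=m,\ |T^\circ|\le m_0\big)&\le\frac{\alpha c}{c-1}(m-M)-m+O(M/s)\\&=-(1-\alpha)cM-\delta(cM-m)+O(M/s).\end{aligned}$$
For $s$ large enough, each of these events thus has conditional probability at most $\kappa^{-\delta(c-c')M/4}$. There are at most $cM$ of them, and $|T^\circ|\le m_0$ with probability tending to $1$ by (i). ∎

## 6 Conclusion

Minimal trees give the asymptotic probability of every function up to complexity $(1-\varepsilon)\ln k_n/\ln\ln k_n$, and the constant $1$ cannot be raised. The obstruction is combinatorial: one extra leaf can make a different factorization available, with almost $L^L$ ways to write it.

The two bounds of Theorem 2 still differ by a factor $(C\ln^2\ell)^\ell$, so the width of the threshold remains open. One may also ask for the threshold in terms of the number of essential variables. Finally, our examples owe their many trees to the ordering of long disjunctions, so the associative and commutative model of [6] would need a different construction.

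## A Proofs of the exact lower bounds

Suppose that some variables, called *marked*, each occur once in a tree, and that some assignment of the other variables turns the computed function into their disjunction. Then the marked leaves are not negated. The lowest common ancestor of any two of them is a $\vee$-node, as one sees by also setting the other marked variables to $0$ and simplifying.

A **filter** is a hanging subtree of the set of marked leaves whose parent is a $\wedge$-node. It **controls** the marked leaves below that parent. Filters are disjoint subtrees, and the sets they control are nested or disjoint. Every $\wedge$-node above a marked leaf is the parent of a filter. Hence, on any assignment:

- **(F1)** if a marked leaf and all the filters controlling it have value $1$, the tree has value $1$;
- **(F2)** if a filter has value $0$, changing a marked variable that it controls does not change the value of the tree.

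*Proof of Lemma 1.* Mark the variables $t_v$.

**Step 1: normal form.** For a filter $\sigma$, let $I_\sigma$ be the set of $v\in U$ such that $\sigma$ controls $t_v$ and contains the variable $x_v$. When $I_\sigma\neq\emptyset$, replace $\sigma$ by
$$\Big(\bigvee_{v\in I_\sigma}x_v\Big)\vee\sigma',$$
where $\sigma'$ is $\sigma$ with these $x_v$ set to $0$. The number of $x$-leaves does not increase.

The value of the filter changes only from $0$ to $1$, and only where $x_v=1$ for some $v\in I_\sigma$. At such a point, by (F2), the old tree has the value it takes with $t_v=1$, which is $1$. The computed function is therefore unchanged.

Do this for every filter. Call the displayed leaves $x_v$ *guards*, and the other $x$-leaves *ordinary*. Let $r$ be the number of ordinary leaves, $p$ the number of filters with $|I_\sigma|\ge2$, and $p_v$ the number of filters with $I_\sigma=\{v\}$. It suffices to prove
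$$r+2p+\sum_{v\in U}p_v\ge q+|U|.\tag{6}$$

**Step 2: a family of subfunctions.** For each filter with $|I_\sigma|\ge2$ such that $I_\sigma$ induces a star in $G$, delete one edge of that star. The remaining graph $G'$ has at least $q-p$ edges. In a bipartite graph, a set with a vertex adjacent to all the others induces a star. So in $G'$, whenever $|I_\sigma|\ge2$, each vertex of $I_\sigma$ is non-adjacent to some other vertex of $I_\sigma$.

For each set $H$ of edges of $G'$, set $z_e=1$ exactly when $e\in H$, and simplify. This gives at least $2^{q-p}$ distinct functions of $(x,t)$. None is the constant $1$, so each is determined by its set of surviving leaves. All the $t_v$ survive. If $\sigma'$ simplifies to $1$, so does $\sigma$. Otherwise all the guards of $\sigma$ survive, and we call $\sigma$ *active*.

**Step 3: for each $H$ and each $v\in U$, some filter with $I_\sigma=\{v\}$ is active.** Write $\mathbf 1_J$ for the assignment of $x$ with support $J$. If $J$ contains $v$ and spans no edge of $H$, then by (F2) all the filters controlling $t_v$ equal $1$ at $\mathbf 1_J$. Among these filters, only the active ones with $v\in I_\sigma$ can depend on $x_v$.

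If there is no such active filter, then all the filters controlling $t_v$ equal $1$ at $\mathbf 1_\emptyset$ too. By (F1), the tree has value $1$ when only $t_v$ is true, which is false.

So let $\sigma$ be the lowest active filter with $v\in I_\sigma$, and suppose $|I_\sigma|\ge2$. Take $u\in I_\sigma\setminus\{v\}$ not adjacent to $v$ in $H$. The filter $\sigma$ and the higher filters controlling $t_v$ also control $t_u$, so they equal $1$ at $\mathbf 1_{\{u\}}$. The lower ones equal $1$ at $\mathbf 1_{\{u,v\}}$ and do not depend on $x_v$, so they too equal $1$ at $\mathbf 1_{\{u\}}$. By (F1), the tree has value $1$ when only $x_u$ and $t_v$ are true. This is false again, so $I_\sigma=\{v\}$.

**Step 4: counting.** Fix the set $O$ of surviving ordinary leaves, and fix which filters with $|I_\sigma|\ge2$ are active. There are at most $2^{r+p}$ choices. For $v\in U$, consider the $p_v\ge1$ filters with $I_\sigma=\{v\}$.

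If one of them meets $O$, it is active, which leaves at most $2^{p_v-1}$ possibilities for the set of active ones.

Otherwise each active one simplifies to the single leaf $x_v$, and Step 3 provides at least one. The highest is in conjunction with a subtree containing the others, so these can be replaced by $1$ without changing the function. Only the position of the highest matters, and this gives $p_v\le2^{p_v-1}$ possibilities.

Therefore $2^{q-p}\le2^{r+p}\prod_{v\in U}2^{p_v-1}$, which is (6). ∎

*Proof of Lemma 2.* Every variable of $g$ is essential, so it occurs. Let $U$ be the set of $v$ such that $t_v$ occurs once. Then $n_t\ge2|V|-|U|$. Set every $y_v$ to $1$, and $t_v$ to $0$ for $v\notin U$. Lemma 1 gives $n_x\ge q+|U|$, and the first inequality follows.

For the second, let $G'$ consist of the edges $e\in A\times B$ such that $z_e$ occurs once, and let $\mu$ be the number of other edges. Set all the $t_v$ and the other $z_e$ to $0$. Mark the $z_e$ with $e\in G'$.

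Let $v$ be an end of $e\in G'$, and let $\xi\in\{x_v,y_v\}$. Set $\xi$ to $0$ and the other $x$- and $y$-variables to $1$. The tree then computes the disjunction of the marked $z_{e'}$ with $v\notin e'$. By (F1), some filter $\sigma(e,\xi)$ controlling $z_e$ has value $0$. By (F2), it controls only edges containing $v$. Also by (F2), it has value $1$ when $\xi$ is reset to $1$, so it contains $\xi$.

For $e=ab$, the sets controlled by $\sigma(e,y_a)$ and $\sigma(e,y_b)$ are nested, and their intersection is $\{e\}$. Choose an end $v$ such that $\sigma(e,y_v)$ controls only $e$. Assign to $e$ a $y_v$-leaf of this filter, and call the other end the *centre* of $e$. Distinct edges receive distinct leaves.

For each vertex $u$ that is the centre of some edge $e$, take also a $y_u$-leaf of $\sigma(e,y_u)$. This leaf is new: it could only have been assigned to $e$, whose leaf carries a different variable. The centres form a vertex cover of $G'$, and $G'$ has a matching with at least $d-\mu$ edges. Thus
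$$n_y+3n_z\ge(q-\mu)+(d-\mu)+3(q+\mu)=4q+d+\mu .$$

Suppose that $n_y+3n_z=4q+d$. Then $\mu=0$, there are exactly $d$ centres, and all the $y$-leaves have been counted. The only vertex cover of size $d$ is $A$, so each $y_a$ occurs once. The filter $\sigma(ab,y_a)$ is then the same for all $b$, and it controls exactly the edges at $a$.

The set controlled by $\sigma(ab,x_b)$ is nested with this one and consists of edges at $b$. It is therefore $\{ab\}$. As $a$ varies, we obtain $d$ distinct leaves carrying $x_b$. ∎

## B Counting the short trees of $\varphi_w$

We use Khrapchenko's theorem [10]: if a tree of size $m$ is $0$ on $X_0$ and $1$ on $X_1$, and $e$ pairs of $X_0\times X_1$ are at Hamming distance one, then $e^2\le m|X_0||X_1|$. In particular, on a uniform assignment, the expected number of variables whose flip changes the value is at most $\sqrt m$.

*Proof of Proposition 1.* Lemma 1 with $U=\emptyset$, together with Lemma 3, gives $L\ge M$. Factoring along $A$ gives the upper bound in (i). Factoring along $B$ gives at least $(\lceil cw\rceil!)^{s^2}$ trees of size $s^2\lceil cw\rceil+sw+s^2\lceil\sqrt w\rceil$, which proves (ii).

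For (iii), let $F$ be counted by $N_m$. We shall show that many leaves of $F$ lie close to other leaves of the same cell, which makes them cheap to describe.

**Step 1: pieces.** We cut $F$ in the manner of [9]. Let $r$ be a large constant depending on $s$. Repeatedly pick a lowest node with at least $r$ unused leaves below it, and declare these leaves used. Close the set of picked nodes under lowest common ancestors, and add the root.

Cutting above these nodes gives at most $3m/r$ pieces, determined by the shape of $F$. Each has at most $2r$ leaves of $F$. By the closure, each has at most two *holes*, where lower pieces are attached.

A leaf carrying a variable of a cell is **dense** if its piece has at least $s$ leaves from that cell, and **sparse** otherwise. Let $u$ be the number of leaves of $F$ that are not dense, including those outside the cells.

**Step 2: a random selection.** Define a *background* assignment as follows. The variables outside the cells are $0$. Independently, each cell receives a uniform assignment with an odd number of zeros. Every cell is then false, and any $s-1$ of its variables are independent and uniform.

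Independently of the background, choose a uniform variable in each block. If it lies in a cell, set the rest of that cell to $1$. Give the remaining unchosen variables their background values. This is a selection.

If a piece now has exactly one unassigned variable, and its function of that variable and of the holes does not depend on the variable, set the variable to $0$ in that piece. The tree still computes $\bigvee x_az_{ab}x_b$. By Lemma 1, at least $s^2$ leaves from the $x$-blocks remain unassigned.

A leaf from a block $x_a$ remains with probability at most $1/(cw)$, and a dense leaf with probability at most $1/w$.

Now consider a sparse leaf with variable $v$. Let $J_v$ be the probability that its piece, as a function of $v$ and the holes, depends on $v$ when its other variables take their background values. Condition on $v$ being chosen. Except with probability $O(rs/\sqrt w)=o(1)$, the piece meets no other chosen variable and no other cell containing one. It then sees the background, except that the other variables of the cell of $v$ equal $1$.

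Fewer than $s$ of those variables occur in the piece. The background makes all of these equal to $1$ with probability at least $2^{-s}$, independently of the other cells. So the leaf remains with probability at most $(2^sJ_v+o(1))/w$.

Given the background of the dense cells of a piece, its sparse variables are independent and uniform. Khrapchenko's theorem, applied to each of the at most four values of the holes, gives $\sum_vJ_v\le4\sqrt{2r}$ in each piece. A sparse variable occurs fewer than $s$ times there. The expected number of remaining sparse leaves is therefore at most
$$\frac1w\Big(\frac{3m}r\,s\,2^s\cdot4\sqrt{2r}+o(m)\Big)\le\frac m{sw},$$
provided $r$, and then $w$, are large enough. Adding the three contributions gives $M\le u/c+(m-u)+m/s$, that is,
$$u\le\frac c{c-1}\Big(m-M+\frac ms\Big).\tag{7}$$

**Step 3: encoding.** Specify the shape, the connectives, the signs and the set of dense leaves. Specify also how the dense leaves of each piece are grouped by cell, and the position of each of their variables within its cell. This takes $2^{O(m)}=w^{o(M)}$ choices, since $s$ and $r$ are constants.

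It remains to name a cell for each of at most $m/s$ groups, and a variable for each of the $u$ other leaves. Each name has $O(w)$ possible values. With (7), this proves (iii). ∎

## C Proofs of the uniform estimates

*Proof of Lemma 4.* Write $k=k_n$ and $B_m=B_{m,k}$. Define $a_K$ by
$$\sum_{K=0}^ka_Ku^K=\sum_{p=0}^k\frac{(u-1)^p}{2^pp!},\qquad\text{so that}\qquad a_K=\frac{2^{-K}}{K!}\sum_{i=0}^{k-K}\frac{(-1/2)^i}{i!}.$$
The last sum lies in $[1/2,1]$. Differentiating at $u=1$ gives $\sum_Ka_K(K)_p=2^{-p}$ for $p\le k$. Hence $\sum_Ka_KK^m=B_m$ for $m\ge1$.

Let $\pi_m(K)=a_KK^m/B_m$, and draw $K$ from $\pi_n$. A class with $p$ variables has $2^p(K)_p$ representatives on $K$ variables, each of probability proportional to $K^{-n}$. Its total probability is thus proportional to $2^p\sum_Ka_K(K)_p=1$, as required.

Let $\pi'_m$ be the law on $[1,k]$ proportional to $K^m2^{-K}/K!$. The function $\psi(K)=(K+1)\pi'_m(K+1)/\pi'_m(K)$ equals $\frac12(1+1/K)^m$ for $K<k$ and $0$ at $k$, so it is decreasing. Under $\pi'_m$, Chebyshev's association inequality gives
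$$\mathbb E[K(K-1)]=\mathbb E[K\psi(K)]\le\mathbb E[K]\,\mathbb E[\psi(K)]\le(\mathbb E K)^2 .$$
The variance of $\pi'_m$ is therefore at most its mean. Since $1/2\le\pi_m/\pi'_m\le2$, the variance of $\pi_m$ is at most four times its mean.

Put $\gamma_m=B_m/B_{m-1}$ for $m\ge2$, so that $\gamma_n=\kappa$. The mean of $\pi_{m-1}$ is $\gamma_m\le k$, and its variance is $\gamma_m(\gamma_{m+1}-\gamma_m)$. Thus $0\le\gamma_{m+1}-\gamma_m\le4$. The moment bounds follow from $\mathbb EK^{-r}=(\gamma_n\cdots\gamma_{n-r+1})^{-1}$.

With $p=\min(k,\lfloor n/\ln n\rfloor)$,
$$\kappa^{n}\ge\gamma_2\cdots\gamma_n=2B_n\ge2a_pp^n\ge p^n(2p)^{-p}\ge(p/e)^n.$$
In particular $\kappa\to\infty$. Finally, $K$ has mean in $[\kappa,\kappa+4]$ and variance $O(\kappa)$, which gives the concentration. ∎

*Proof of Lemma 5.* We adapt the wildcard argument of [11, 7]. Assume that $|S|$ plus the number of collisions is at most $L+1$. As $|S|\ge L$, there is at most one collision.

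If the first stage has no collision, let $Z=S$. Otherwise $|S|=L$ and the second stage has no collision. In that case, let $Z$ consist of $S$, the colliding leaf and, if its variable $\xi$ is inessential, the earlier visited leaf carrying $\xi$.

We claim that $T$ still computes $f$ when the leaves outside $Z$ are replaced by arbitrary constants. The leaves of the stage without collision carry distinct inessential variables not visited before. They can be set to give each subtree of that stage any prescribed value. When this is the second stage, the first-stage leaves outside $Z$ can also be set freely. So the effect of any choice of constants is reproduced by an actual assignment, which proves the claim.

Let $S'$ be the set of leaves of $Z$ with essential variables. Whatever the constants and the value of $\xi$, at least $L$ leaves of $S'$ survive. Since $n>L+1$, the set $S'$ has a hanging subtree.

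**First case: $|S'|=L$.** No hanging subtree of $S'$ can take the absorbing value of its parent. A subtree whose leaves can be set independently takes both values. So the two $\xi$-leaves exist, and there is a single hanging subtree $\tau'$, which contains both. By duality, let its parent be $\wedge$, so that $\tau'$ is always $1$.

Set its other leaves to $0$, and write $\tau'$ as a disjunction of leaves and $\wedge$-rooted subtrees. Such a subtree vanishes unless each of its children contains a $\xi$-leaf. In that event $\tau'$ would imply a literal, which is impossible. The two $\xi$-leaves are therefore disjuncts, with opposite signs, and $T$ is a simple expansion.

**Second case: $|S'|=L+1$.** The hanging subtrees of $S'$ can be given arbitrary values. Making them all absorbing removes at most one leaf of $S'$. So their siblings together contain exactly one leaf $\eta$ of $S'$.

Let $\tau'$ be the largest subtree containing $\eta$ and no other leaf of $S'$. It contains all the hanging subtrees, and its sibling meets $S'$. By duality, let its parent be $\wedge$.

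If a hanging subtree had parent $\wedge$, we could give it the value $0$ and the others their neutral values. Then $\tau'$ would simplify to $0$, and two leaves of $S'$ would be lost. So they all have parent $\vee$. Giving them the value $1$ shows that the rest of $T$ is a context. Giving them the value $0$ shows that $\eta$ is admissible. Again $T$ is a simple expansion.

In both cases, $|S|$ plus the number of collisions equals $L+1$. ∎

*Proof of Proposition 2.* We first work under $\mathbb P_{n,K}$, with $E\le K\le n$.

**Generating functions.** In a tree with unlabelled leaves, give weight $1/2$ to each leaf and $1/4$ to each labelled internal node. Trees of equal size have equal weight, and their generating function is $Y(z)=1-\sqrt{1-z}$.

Fix $\eta>0$. If $\Psi(x,y)$ has non-negative coefficients and $\Psi(1+\eta,1+\eta)\le H$, then for $n\ge2$
$$\frac{[z^n]\Psi(z,Y(z))}{[z^n]Y(z)}=\partial_y\Psi(1,1)+O(H/n)=O(H),\tag{8}$$
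with constants depending only on $\eta$.

To see this, take a $\Delta$-domain on which $|z|$ and $|Y(z)|$ are at most $1+\eta/2$. By Cauchy's estimates, $\Psi(z,Y(z))$ is there an affine function of $z$, minus $\partial_y\Psi(1,1)\sqrt{1-z}$, plus $O(H|1-z|^{3/2})$. By the transfer theorem [4, Theorem VI.3], the remainder has coefficients $O(Hn^{-5/2})$, with a constant depending only on the domain.

Let $\mathcal T_n$ be the set of trees of size $n$ on $K$ variables. Then $|\mathcal T_{n-1}|/|\mathcal T_n|=n/(4K(4n-6))$. Therefore
$$\frac{|\mathcal T_{n-j}|}{|\mathcal T_n|}\ge(16K)^{-j},\qquad\text{with equality up to a factor }1+O(j/n)\text{ for }j\le n/2.\tag{9}$$

**(a)** By (9), $\mathbb P_{n,K}(\mathcal E_m)\ge2K\,N_m(16K)^{-m-2}$. Restrict the expectation defining $Q$ to $\kappa/2\le K\le2\kappa$, where $(K)_E\ge(\kappa/4)^E$, and apply Lemma 4.

**(b)** Sum over the sets $S$ of leaves that induce $\tau$. Let $h$ be the number of hanging subtrees of $S$, and $D$ the number of leaves visited in the two stages.

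If $S$ is the surviving set, each hanging subtree is neutral for its parent at the all-zero assignment. Given everything else, exactly one choice of the $h$ connectives at these parents achieves this, which contributes a factor $2^{-h}$. The literals on $S$ contribute $(2K)^{-m}$. Each visited leaf is a collision with conditional probability at most $(D+m)/K$. So the probability of at least $j$ collisions is at most $(D(D+m)/K)^j$, which is $O(m^2u^DK^{-j})$ for any fixed $u>1$.

With $x$ marking pattern leaves and $y$ marking $\square$, the languages $\mathcal N$ and $\mathcal P$ have generating function $\nu$, and $\mathcal W$ has generating function $\omega$, where
$$\nu=\frac x2+\frac{\nu^2+\nu y}4=\frac{4-y-\sqrt{(4-y)^2-8x}}2,\qquad\omega=\frac x{2-\nu}.$$
Both series converge beyond $(1,1)$ and equal $1$ there. Put $\Omega=\omega(ux,\omega(ux,y))$. Above each of the $2m-1$ nodes of $\tau$ lies a sequence of hanging subtrees. The sum of the weights $2^{-h}u^D$ therefore has generating function
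$$\Psi=(x/2)^m\,4^{-(m-1)}\,(1-\Omega/2)^{-(2m-1)}.$$
For a small absolute $\eta$, we have $\Omega\le3/2$ at $u=x=y=1+\eta$. Thus (8) applies with $H=C^m$, and
$$\mathbb P_{n,K}(T\text{ computes }f,\ T^\circ=\tau,\text{ at least $j$ collisions})\le C^mK^{-m-j}.\tag{10}$$
This holds for all $m\ge L$. To obtain (b), use $(K)_E\le K^E$ and Lemma 4.

**(c)** Sum (10) with $j=0$ over all trees of size at least $m$. If $K$ exceeds a large constant times $L$, the series is geometric and the probability is at most $(CL/K)^m$. Otherwise this bound is at least $1$, after increasing $C$. Lemma 4 concludes as in (b).

**(d)** There are $4(2L-1)N_L$ contexts. They give disjoint events, because a tree of size $n>2L$ has at most one subtree of size $n-L$. Fix a context with $\Lambda\le2L$ admissible literals. By duality, let the parent of its hole be $\wedge$.

In a uniform tree of size $n-L$, let $D$ now count the leaves joined to the root by $\vee$-nodes only. The corresponding pattern has generating function $\Sigma=x/2+(\Sigma^2+y^2)/4$, with $\partial_x\Sigma=1/(2-\Sigma)$ and $\Sigma(z,Y)=Y$. The first four factorial moments of $D$ are thus obtained from
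$$\frac z{2-Y},\qquad\frac{z^2}{(2-Y)^3},\qquad\frac{3z^3}{(2-Y)^5},\qquad\frac{15z^4}{(2-Y)^7}.$$
By (8), $\mathbb ED=1+O(1/n)$, $\mathbb E[D(D-1)]=3+O(1/n)$ and $\mathbb ED^4=O(1)$.

Given these $D$ leaves, the events "this leaf is admissible" and "these two leaves are opposite" are pairwise independent. Their probabilities sum to $\mu=\big(\Lambda D+\binom D2\big)/(2K)$. Their union therefore has probability between $\mu-\mu^2/2$ and $\mu$. Since $K\le n$, the inserted tree yields a simple expansion with probability
$$\Big(\frac34+\frac\Lambda2\Big)\frac{1+O(L/K)}K .$$
With (9), the simple expansions have probability $\beta_fK^{-L-1}(1+O(L/K))$, where
$$\beta_f=16^{-L}\sum_{\text{contexts}}\Big(\frac34+\frac\Lambda2\Big).$$
The sum lies between $N_L$ and $16L^2N_L\le16^LN_L$, which gives the bounds on $\beta_f$.

Finally, $(K)_E=K^E(1+O(E^2/K))$ for all $K\ge1$. The $Q$-mass of the simple expansions is thus
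$$\beta_f\,\kappa^{-E}\Big(\mathbb EK^{-R-1}+O(L^2)\,\mathbb EK^{-R-2}\Big)=\beta_f\,\kappa^{-L-1}\big(1+O(L^2/\kappa)\big),$$
by Lemma 4 and $L\le\sqrt\kappa$. ∎
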